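# On the group size needed for finite convergence of quantile closures

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantile cuts are valid inequalities for chance constrained problems with finitely many compact mixed integer convex scenario constraints. Xie and Ahmed strengthened these cuts by optimizing over groups of $\kappa$ scenarios, and showed that the resulting closures reach the convex hull of the feasible region in the limit. We determine how large the groups must be to guarantee finite convergence, and how many rounds are then needed in the worst case. Suppose that there are $d\ge1$ continuous variables, that the $\tau$ integer variables range over the integer points $D$ of an integral polytope, and that at most $k$ scenarios may be violated. We identify a Helly number $\mu$ of $D$ that separates three regimes. If $\kappa<\mu d$ and $k\ge\mu d$, convergence can be infinite. If $\mu d\le\kappa<\mu(d+1)$, the worst-case number of rounds is $\Theta(k^d)$ for fixed $d$ and $D$. If $\kappa\ge\mu(d+1)$, then $\tau+1$ rounds suffice. When $D$ is a box, $\mu=2^t$, where $t$ counts the integer variables with at least four values. Thus binary and ternary variables do not affect either threshold. The upper bounds do not depend on the number of scenarios or on the constraint data. The lower bounds hold for linear problems with equiprobable scenarios.

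## 1 Introduction

A chance constrained problem (CCP) with $N$ scenarios seeks a cheapest decision that satisfies a sufficiently likely set of scenarios:

$$\min_x\Big\{c^\top x:\ x\in S,\ \sum_{i:\,x\in\mathcal X^i}p_i\ge1-\epsilon\Big\}.\tag{1}$$

We work in the setting of Xie and Ahmed [19], with at least one continuous variable. That is,

- the decision is $x=(y,z)\in\mathbb R^d\times\mathbb Z^\tau$, with $d\ge1$ and $\tau\ge0$;
- the deterministic set $S$ and the scenario sets $\mathcal X^i$, $i\in[N]:=\{1,\dots,N\}$, are nonempty and compact, and each consists of the points of $\mathbb R^d\times\mathbb Z^\tau$ in a closed convex set; and
- scenario $i$ has probability $p_i$, the risk level is $\epsilon\in(0,1)$, and (1) is feasible.

Let $\mathcal Z:=\{\mathcal C\subseteq[N]:\sum_{i\in\mathcal C}p_i\ge1-\epsilon\}$, and for $\omega\subseteq[N]$ let $X_\omega:=S\cap\bigcap_{i\in\omega}\mathcal X^i$. The feasible region of (1) is

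$$X=\bigcup_{\mathcal C\in\mathcal Z}X_{\mathcal C}.$$

A *quantile cut* bounds $\alpha^\top x$ from below by a quantile of its minima over the individual scenarios [1, 12, 16]. Adding all such cuts gives the quantile closure. The *rank* of a problem is the number of successive closures needed to obtain $\operatorname{conv}(X)$. Xie and Ahmed [19] proved that the closures converge to $\operatorname{conv}(X)$. They also proved that the rank is finite for pure integer problems, and that it can be infinite with two continuous variables.

They then introduced *$\kappa$-quantile cuts*, which use minima over groups of $\kappa$ scenarios. For these they established convergence in the limit, and noted that the bound is exact when a group is as large as a whole feasible scenario set. They listed the study of the rank as a direction for future work.

We ask when grouping changes the nature of the convergence. *How large must the groups be for the rank to be finite on every instance, and how large can the rank then be?*

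Let $D$ be the set of integer points of a nonempty integral polytope in $\mathbb R^\tau$. A CCP has *type* $(d,D,k)$ if $S\subseteq\mathbb R^d\times D$ and every $\mathcal C\in\mathcal Z$ omits at most $k$ scenarios. Every CCP in our setting has a type, and for equiprobable scenarios one can take $k=\lfloor\epsilon N\rfloor$. Let $\mu=\mu(D)$ be the largest number of vertices of an integral polytope that

- contains no integer point besides its vertices, and
- lies in the relative interior of a face of $\operatorname{conv}(D)$.

Our results are as follows.

1. If $\kappa\ge\mu d$, every CCP of type $(d,D,k)$ has rank at most $|D|\binom{k+d}{d}+\tau+1$. If $\kappa\ge\mu(d+1)$, its rank is at most $\tau+1$. The sets need not be polyhedral.
2. If $\kappa<\mu d$ and $k\ge\mu d$, some linear CCP of this type with equiprobable scenarios has infinite rank.
3. If $\kappa<\mu(d+1)$, some linear CCP of this type with equiprobable scenarios has rank at least $\lfloor k/(2\mu d)\rfloor^d$. Hence both thresholds in the first result, and the exponent $d$, are best possible.
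4. For continuous and mixed binary problems, $\mu=1$. Groups of size $d$ then give rank at most $\binom{k+d}{d}+2$, however many binary variables there are.
5. Suppose that all cuts must have one fixed normal, with nonzero continuous part. The group size that guarantees reaching the exact bound in that direction, for all $k$, is then governed by the ordinary Helly number of $D$. For $D=\{0,1\}^\tau$ it is $2^\tau d$ instead of $d$.

Scenario grouping has been used to improve a single quantile bound [8], and quantile arguments continue to be used in presolve and in branch-and-cut [14, 15]. We know of no earlier threshold for finite convergence of the grouped closures.

The closest classical fact is that $\mathbb R^d\times\mathbb Z^\tau$ has Helly number $2^\tau(d+1)$ [3, 10]; see [7] for its use in sampling methods. It implies directly that one round is exact when $\kappa\ge2^\tau(d+1)$, and we do not claim this as new. Finite convergence starts earlier, for two reasons. A sequence of cuts can use Helly's theorem inside a level set, which saves one continuous dimension. It can also treat the faces of $\operatorname{conv}(D)$ in turn, so that only their relative interiors matter.

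Several of our tools come from elsewhere. The projection step in Lemma 3 is of the kind used for the mixed integer Helly theorem [3, 10]. Sweeping a family of convex sets goes back to Wegner [18], and Alon and Kalai [2] counted the resulting collapses with a set-pair inequality. The order $k^d$ also appears in Matoušek's count of bases with few violated constraints [13]. Induction on faces is standard for cutting planes [4, 6, 17]. Our lower bounds track surviving points, as in the example of Cook, Kannan and Schrijver [5], and they replicate a family of convex sets over integer points, as in [3].

Section 2 defines the closures and the Helly numbers. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats cuts with a single normal, and Section 6 concludes.

## 2 Grouped quantile cuts and Helly numbers

Fix an integer $\kappa\ge1$. A *group* is a subset of $[N]$ with at most $\kappa$ elements. Minima over the empty set are $+\infty$.

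**Definition 1** For a compact convex set $K$ and a vector $\alpha\in\mathbb R^{d+\tau}$, let

$$\beta^\alpha_\kappa(K):=\min_{\mathcal C\in\mathcal Z}\ \max_{\omega\subseteq\mathcal C,\ |\omega|\le\kappa}\ \min\{\alpha^\top x:x\in K\cap X_\omega\}.\tag{2}$$

The inequality $\alpha^\top x\ge\beta^\alpha_\kappa(K)$ is a *$\kappa$-quantile cut* for $K$. The set $Q(K)$ of points satisfying all these cuts is the *$\kappa$-quantile closure* of $K$.

**Definition 2** Let $S^0:=\operatorname{conv}(S)$ and $S^{r+1}:=Q(S^r)$. The *rank* is the least $r$ with $S^r=\operatorname{conv}(X)$, and is infinite if there is no such $r$.

In [19, Section 6], groups have exactly $\kappa$ elements and $\kappa\le\min_{\mathcal C\in\mathcal Z}|\mathcal C|$ is required. Under this requirement the two definitions agree, because enlarging a group cannot decrease the inner minimum in (2). All our lower bound instances meet the requirement.

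It follows from (2) that $K\cap X\subseteq Q(K)\subseteq K$. Thus the sets $S^r$ are compact and convex, they decrease with $r$, and they contain $\operatorname{conv}(X)$. We will also use that every point of $\operatorname{conv}(X_\omega)$ with $z\in\mathbb Z^\tau$ belongs to $X_\omega$.

We turn to the integer variables. Call a finite set $C\subseteq\mathbb Z^\tau$ *lattice convex* if $\operatorname{conv}(C)\cap\mathbb Z^\tau=C$. Call it an *empty configuration* if, in addition, each of its points is a vertex of $\operatorname{conv}(C)$.

**Definition 3** For a finite lattice convex set $D'$, let $h(D')$ be the largest size of an empty configuration in $D'$. For a face $\Phi$ of $\operatorname{conv}(D)$, let $D_\Phi:=\operatorname{relint}(\Phi)\cap\mathbb Z^\tau$. We define

$$\mu(D):=\max_\Phi h(D_\Phi),$$

where $\Phi$ ranges over the nonempty faces, including the vertices and $\operatorname{conv}(D)$ itself.

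Two points of an empty configuration cannot be congruent modulo 2, since their midpoint would be integral. Hence $1\le\mu(D)\le h(D)\le2^\tau$.

**Example 1** If $D\subseteq\{0,1\}^\tau$, every point of $D$ is a vertex, so $\mu(D)=1$. This includes the continuous case $\tau=0$.

Now let $D=\prod_j\{0,\dots,u_j\}$, and let $t$ be the number of indices with $u_j\ge3$. On any $D_\Phi$, all coordinates with $u_j\le2$ are constant, so the parity argument gives $\mu(D)\le2^t$. Take the points whose $t$ remaining coordinates lie in $\{1,2\}$ and whose other coordinates are zero. They form an empty configuration in the relative interior of a face. Thus $\mu(D)=2^t$. $\diamond$

The next lemma says that $h(D')$ acts as a Helly number. It is due to Hoffman, and we include the short proof.

**Lemma 1** ([10]) *Let $D'$ be a nonempty finite lattice convex set, and consider finitely many convex sets in $\mathbb R^\tau$. If every $h(D')$ or fewer of them have a common point in $D'$, then all of them do.*

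*Proof* Take a minimal subfamily with no common point in $D'$, and let $C_1,\dots,C_q$ be its traces on $D'$. We show that $q\le h(D')$.

Enlarge the $C_i$ to a maximal tuple of lattice convex subsets of $D'$ with empty intersection. Any $q-1$ of them still intersect, so $C_i\ne D'$. Let $v_i$ be a point of $D'\setminus C_i$ nearest to $\operatorname{conv}(C_i)$, chosen arbitrarily if $C_i=\emptyset$. Every other point of $\operatorname{conv}(C_i\cup\{v_i\})$ is strictly nearer, so $C_i\cup\{v_i\}$ is lattice convex. Maximality now gives $v_i\in C_j$ for all $j\ne i$.

Therefore $v_1,\dots,v_q$ are distinct vertices of their convex hull. An integer point of this hull lies in every $C_i\cup\{v_i\}$ but not in every $C_i$, so it is one of the $v_i$. Thus the $v_i$ form an empty configuration. $\square$

We also need the skew form of Bollobás's set-pair inequality.

**Lemma 2** (Frankl [9], Kalai [11]) *Let $(U_j,U'_j)$, $j\in[L]$, be pairs of disjoint sets with $|U_j|\le d$ and $|U'_j|\le k$. If $U_j\cap U'_{j'}\ne\emptyset$ whenever $j<j'$, then $L\le\binom{k+d}{d}$.*

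## 3 Finite convergence of quantile closures

Throughout this section the CCP has type $(d,D,k)$ and $\mu=\mu(D)$. We write $\alpha=(\alpha_y,\alpha_z)$ in accordance with $x=(y,z)$.

If a round leaves the bound on $\alpha^\top x$ below its true value, then some feasible scenario set has a solution for each of its groups between the old bound and the new one. We first limit how often this can happen.

**Lemma 3** *Let $D'\subseteq\mathbb Z^\tau$ be finite and lattice convex, let $\alpha_y\ne0$, and let $b_0\le b_1\le\dots\le b_L$ be real numbers. Assume that*

*(a) no point of $X$ with $z\in D'$ satisfies $\alpha^\top x\le b_L$; and*

*(b) for each $j\in[L]$ there is a $\mathcal C_j\in\mathcal Z$ such that, for every group $\omega\subseteq\mathcal C_j$, the set $X_\omega$ contains a point with $z\in D'$ and $b_{j-1}\le\alpha^\top x\le b_j$.*

*If $\kappa\ge h(D')(d+1)$, then $L=0$. If $\kappa\ge h(D')d$, then $L\le|D'|\binom{k+d}{d}$.*

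*Proof* If $D'=\emptyset$, then (b) forces $L=0$. Otherwise, let $\nu=d+1$ in the first case and $\nu=d$ in the second, so that $h(D')\nu\le\kappa$. Fix $j\in[L]$.

*Claim:* There is a $z^j\in D'$ such that, for every $\sigma\subseteq\mathcal C_j$ with $|\sigma|\le\nu$, the set $X_\sigma$ contains a point $x=(y,z^j)$ with $b_{j-1}\le\alpha^\top x\le b_j$.

*Proof* For each such $\sigma$, let $P_\sigma$ be the projection onto the $z$-space of the convex set

$$\{x\in\operatorname{conv}(X_\sigma):b_{j-1}\le\alpha^\top x\le b_j\}.$$

The union of at most $h(D')$ of the sets $\sigma$ is a group. By (b), the corresponding sets $P_\sigma$ have a common point in $D'$. Lemma 1 gives a point $z^j\in D'$ in all the $P_\sigma$. Since $z^j$ is integral, the points of $\operatorname{conv}(X_\sigma)$ above it belong to $X_\sigma$. $\diamond$

For $i\in\mathcal C_j$, consider the convex set $Y_i:=\{y:(y,z^j)\in S\cap\mathcal X^i\}\subseteq\mathbb R^d$. By the claim, any $\nu$ or fewer of these sets have a common point in the slab $b_{j-1}\le\alpha^\top(y,z^j)\le b_j$.

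If $\nu=d+1$, Helly's theorem gives a point of the slab common to all of them. This yields a point of $X_{\mathcal C_j}\subseteq X$ that contradicts (a). Hence $L=0$.

Now let $\nu=d$. Because $\alpha_y\ne0$, the set $H:=\{y:\alpha^\top(y,z^j)=b_j\}$ is an affine space of dimension $d-1$. By (a), the sets $Y_i$, $i\in\mathcal C_j$, have no common point in $H$. Helly's theorem in $H$ gives a nonempty $\sigma_j\subseteq\mathcal C_j$ with $|\sigma_j|\le d$ such that $\bigcap_{i\in\sigma_j}Y_i$ misses $H$. This intersection is convex and meets the slab, so it lies entirely below $H$. That is,

$$\alpha^\top x<b_j\quad\text{for all }x\in X_{\sigma_j}\text{ with }z=z^j.\tag{3}$$

Suppose that $j<j'$ and $z^j=z^{j'}$. If $\sigma_j\subseteq\mathcal C_{j'}$, the claim for $j'$ gives a point of $X_{\sigma_j}$ with $z=z^j$ and $\alpha^\top x\ge b_{j'-1}\ge b_j$. This contradicts (3). Therefore $\sigma_j$ meets $[N]\setminus\mathcal C_{j'}$.

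For a fixed $z\in D'$, the pairs $(\sigma_j,[N]\setminus\mathcal C_j)$ with $z^j=z$ thus satisfy the hypotheses of Lemma 2. There are at most $\binom{k+d}{d}$ of them, and summing over $D'$ completes the proof. $\square$

To apply Lemma 3 with $D'=D_\Phi$, we need to lift cuts from a face.

**Lemma 4** *Let $\Phi$ be a nonempty face of $\operatorname{conv}(D)$ and let $F:=\mathbb R^d\times\Phi$. For every compact convex set $K$, we have $Q(K)\cap F\subseteq Q(K\cap F)$.*

*Proof* Let $\pi^\top z\ge\pi_0$ be valid for $\operatorname{conv}(D)$ and tight exactly on $\Phi$. Take $\bar x\in F\setminus Q(K\cap F)$, and choose $\alpha$ and a real number $b$ with $\alpha^\top\bar x<b\le\beta^\alpha_\kappa(K\cap F)$. Since $D$ is finite and $S$ is bounded, there is an $M\ge0$ such that

$$\alpha^\top x+M(\pi^\top z-\pi_0)\ge b\tag{4}$$

holds on $S\setminus F$.

Every $\mathcal C\in\mathcal Z$ contains a group $\omega$ with $\alpha^\top x\ge b$ on $K\cap F\cap X_\omega$. For this group, (4) holds on all of $K\cap X_\omega$. Hence (4) is implied by a $\kappa$-quantile cut for $K$. Since $\bar x$ violates (4), we get $\bar x\notin Q(K)$. $\square$

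**Proposition 1** *Let $\Phi$ and $F$ be as in Lemma 4. Suppose that every point of $S\cap S^{r_0}$ whose integer part lies on the relative boundary of $\Phi$ belongs to $\operatorname{conv}(X)$. Then $S^r\cap F=\operatorname{conv}(X\cap F)$*

*(i) for all $r\ge r_0+|D_\Phi|\binom{k+d}{d}+1$, if $\kappa\ge\mu d$; and*

*(ii) for all $r\ge r_0+1$, if $\kappa\ge\mu(d+1)$.*

*Proof* Fix $\alpha$ with $\alpha_y\ne0$, and let

$$b_j:=\min\{\alpha^\top x:x\in S^{r_0+j}\cap F\},\qquad b^*:=\min\{\alpha^\top x:x\in X\cap F\}.$$

Then $b_0\le b_1\le\dots\le b^*\le+\infty$. Suppose that $b_L<b^*$. We verify the hypotheses of Lemma 3 for $D'=D_\Phi$. Condition (a) is immediate.

For $j\in[L]$, Lemma 4 gives $\beta^\alpha_\kappa(S^{r_0+j-1}\cap F)\le b_j$. By (2), there is a $\mathcal C_j\in\mathcal Z$ such that every group $\omega\subseteq\mathcal C_j$ has a point

$$x^\omega\in S^{r_0+j-1}\cap F\cap X_\omega\quad\text{with}\quad b_{j-1}\le\alpha^\top x^\omega\le b_j.$$

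Since $\Phi$ is a face, $\operatorname{conv}(X)\cap F=\operatorname{conv}(X\cap F)$. The inequality $\alpha^\top x^\omega<b^*$ therefore shows that $x^\omega\notin\operatorname{conv}(X)$. By assumption, the integer part of $x^\omega$ lies in $D_\Phi$. This proves (b).

As $h(D_\Phi)\le\mu$, Lemma 3 gives $L\le|D_\Phi|\binom{k+d}{d}$ in case (i) and $L=0$ in case (ii). Thus, for the stated values of $r$, the compact convex sets $S^r\cap F$ and $\operatorname{conv}(X\cap F)$ have the same minimum in every direction with $\alpha_y\ne0$. These directions are dense, so the sets are equal. $\square$

We can now bound the rank.

**Theorem 1** *Consider a CCP of type $(d,D,k)$ with $d\ge1$, and let $\mu=\mu(D)$.*

*(i) If $\kappa\ge\mu d$, the rank is at most $|D|\binom{k+d}{d}+\tau+1$.*

*(ii) If $\kappa\ge\mu(d+1)$, the rank is at most $\tau+1$.*

*Proof* For a nonempty face $\Phi$, let $r(\Phi)$ be the least $r$ with $S^r\cap F=\operatorname{conv}(X\cap F)$, where $F=\mathbb R^d\times\Phi$. Apply Proposition 1 in order of increasing dimension. Take $r_0=0$ for a vertex. For any other face, let $r_0$ be the maximum of $r(\Phi')$ over its proper nonempty faces $\Phi'$.

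In case (i), it follows that the rank is at most

$$\sum_\Phi\Big(|D_\Phi|\binom{k+d}{d}+1\Big),$$

where the sum is over some chain of nonempty faces. A chain has at most $\tau+1$ members, and their relative interiors are disjoint. This proves (i). In case (ii), each member of the chain contributes one round. $\square$

For binary variables, the dependence on $D$ disappears.

**Corollary 1** *Consider a CCP of type $(d,D,k)$ with $d\ge1$ and $D\subseteq\{0,1\}^\tau$. Its rank is at most $\binom{k+d}{d}+2$ if $\kappa\ge d$, and at most $2$ if $\kappa\ge d+1$.*

*Proof* Apply Proposition 1 to all vertices of $\operatorname{conv}(D)$, with $r_0=0$. Every point of $D$ is a vertex, so this settles every integer part. If $\operatorname{conv}(D)$ is not a single point, apply the proposition once more to $\Phi=\operatorname{conv}(D)$, for which $D_\Phi=\emptyset$. $\square$

For instance, the ordinary quantile closure ($\kappa=1$) has rank at most $k+3$ on every mixed binary CCP with one continuous variable.

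## 4 Lower bounds on the quantile rank

In this section we show that both thresholds in Theorem 1, and the exponent $d$, are best possible. Both results come from one construction. We call the coordinate $y_d$ the *height* of a point.

### 4.1 Ladders

Fix a face $\Phi$ of $\operatorname{conv}(D)$ and an empty configuration $V\subseteq D_\Phi$ with $|V|=\mu$. In the space of all coordinates other than the height, let

$$P:=[-1,2]^{d-1}\times\Phi,\qquad P':=[0,1]^{d-1}\times\operatorname{conv}(V).$$

The set $P'$ is a compact subset of the relative interior of $P$. Hence there is a rational $\theta\in(0,1)$ such that

$$p'+\frac{\lambda}{1-\lambda}(p'-p)\in P\quad\text{for all }p,p'\in P'\text{ and }0\le\lambda\le\theta.\tag{5}$$

**Definition 4** A *$T$-system* is a finite family of pairs of rational polytopes $A_i\subseteq\widetilde A_i\subseteq[0,1]^d$, $i\in E$, possibly empty, such that no point lies in $T$ of the sets $A_i$ and no point lies in $T+1$ of the sets $\widetilde A_i$.

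A *rung of width $q$* consists of a set $E'\subseteq E$ of size $T$, distinct indices $i_1,\dots,i_q\in E'$, and points $y^1,\dots,y^q$ of positive height such that, for each $\ell\in[q]$,

$$y^\ell\in\widetilde A_{i_\ell}\qquad\text{and}\qquad y^\ell\in A_i\ \text{ for all }i\in E'\setminus\{i_\ell\}.$$

A *ladder of width $q$* is a finite or infinite sequence of such rungs, in which every height in a rung is at most $\theta$ times every height in the preceding rung.

**Proposition 2** *Suppose that a $T$-system with index set $E$ has a ladder of width $q$ with $L\le\infty$ rungs. Then there is a rational linear CCP of type $(d,D,\mu|E|)$, with equiprobable scenarios, whose rank is at least $L$ for every $\kappa<\mu q$.*

*Proof* Let $S:=[-1,2]^{d-1}\times[0,1]\times D$ and $S_0:=\{x\in S:y_d=0\}$. Take $\mu T$ scenarios equal to $S_0$. In addition, for each $(v,i)\in V\times E$ take the scenario

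$$\mathcal X^{(v,i)}:=\big(A_i\times\{v\}\big)\cup\big(\widetilde A_i\times(V\setminus\{v\})\big).$$

Because $V$ is an empty configuration, this set consists exactly of the mixed integer points of its convex hull, which is a rational polytope. If the set is empty, replace it by a rational mixed integer point outside $S$.

Give the $N=\mu(|E|+T)$ scenarios equal probability, and let $\epsilon=|E|/(|E|+T)$. Then $\mathcal Z$ consists of the sets of at least $\mu T$ scenarios, so the type is $(d,D,\mu|E|)$. Note also that $\kappa<\mu q\le\mu T=\min_{\mathcal C\in\mathcal Z}|\mathcal C|$.

(i) *We have $X=S_0$.* Clearly $S_0\subseteq X$. Consider a point $(y,z)\in S$ of positive height. If $z\notin V$, it satisfies no scenario. If $z\in V$, it satisfies at most $T-1$ scenarios $(v,i)$ with $v=z$, and at most $T$ for each other $v$. The total is less than $\mu T$, so the point is infeasible.

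(ii) *Each rung supplies a solution for every group of a feasible scenario set.* For the $a$th rung, let

$$\mathcal C_a:=V\times E'\in\mathcal Z,\qquad W_a:=\{y^1,\dots,y^q\}\times V\subseteq S.$$

The point $(y^\ell,v)$ satisfies every scenario of $\mathcal C_a$ except possibly $(v,i_\ell)$. A group $\omega\subseteq\mathcal C_a$ has fewer than $\mu q$ elements, so it omits one of the $\mu q$ scenarios $(v,i_\ell)$. Hence $W_a\cap X_\omega\ne\emptyset$.

(iii) *We have $W_{a+1}\subseteq\operatorname{conv}(X\cup\{w\})$ for every $w\in W_a$.* Let $w'\in W_{a+1}$, and let $\lambda\le\theta$ be the height of $w'$ divided by the height of $w$. The point $(w'-\lambda w)/(1-\lambda)$ has height zero. By (5), its other coordinates lie in $P$. It therefore belongs to $\operatorname{conv}(S_0)=\operatorname{conv}(X)$, which proves (iii).

We now show by induction that $W_a\subseteq S^{a-1}$. This is clear for $a=1$. Suppose it holds for $a<L$. For every $\alpha$, (2) and (ii) give

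$$\beta^\alpha_\kappa(S^{a-1})\le\max_{w\in W_a}\alpha^\top w.$$

Thus each $\kappa$-quantile cut for $S^{a-1}$ is satisfied by some $w\in W_a$. It is also satisfied by $X$, and hence by all of $W_{a+1}$, by (iii). This proves $W_{a+1}\subseteq S^a$.

The points of $W_a$ have positive height, so $S^{a-1}\ne\operatorname{conv}(X)$ for every rung $a$. The rank is therefore at least $L$. $\square$

The risk level in this construction can be made arbitrarily small. Add scenarios equal to $S$, keep the number of allowed violations at $\mu|E|$, and include the new scenarios in every $\mathcal C_a$.

### 4.2 Infinite rank

**Theorem 2** *Let $d\ge1$. There is a rational linear CCP of type $(d,D,\mu d)$, with equiprobable scenarios, whose rank is infinite for every $\kappa<\mu d$.*

*Proof* Let $u^1,\dots,u^d$ be the origin and the unit vectors of $\mathbb R^{d-1}$. For $i\in E:=[d]$, define

$$A_i:=\operatorname{conv}\{u^\ell:\ell\ne i\}\times[0,1],\qquad\widetilde A_i:=[0,1]^d.$$

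The facets of a simplex have no common point, so this is a $d$-system. (For $d=1$, the set $A_1$ is empty.) For $a=1,2,\dots$, the choices $E'=E$, $i_\ell=\ell$ and $y^\ell=(u^\ell,\theta^{a-1})$ give a rung of width $d$. These rungs form an infinite ladder, and Proposition 2 applies. $\square$

**Example 2** Let $d=\kappa=1$, $D=\{0,1,2,3\}$ and $S=[0,1]\times D$. The construction gives the scenarios $[0,1]\times\{1\}$ and $[0,1]\times\{2\}$, together with two copies of $\{0\}\times D$. Any two of the four scenarios suffice for feasibility. Here $\theta=1/2$ satisfies (5), so $(2^{-r},1)$ and $(2^{-r},2)$ belong to $S^r$ for every $r$, although $\operatorname{conv}(X)=\{0\}\times[0,3]$.

If the integer variable takes only three values, then $\mu=1$, and Theorem 1 shows that every instance with one continuous variable has finite rank. $\diamond$

### 4.3 Rank of order $k^d$

We next need a ladder of width $d+1$ that has $m^d$ rungs but uses only $O(dm)$ sets. A regular grid of halfspaces would supply enough rungs, but their heights would not decrease geometrically. We therefore build the grid in logarithmic coordinates, chosen so that the relevant sets remain convex.

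**Theorem 3** *Let $d\ge1$ and $m\ge1$ be integers. There is a rational linear CCP of type $(d,D,2\mu dm)$, with equiprobable scenarios, whose rank is at least $m^d$ for every $\kappa<\mu(d+1)$.*

*Proof* Set

$$T:=dm+1,\qquad\eta:=\frac1{2dm^{d-1}},\qquad\rho:=\theta^{1/\eta}\le\theta^2.$$

For $y\in(0,\infty)^d$, with the convention $y_0=1$, define

$$f_\ell(y):=m^{1-\ell}\log_\rho\frac{y_\ell}{y_{\ell-1}}\quad(\ell\in[d]),\qquad f_0(y):=T-\eta-\sum_{\ell=1}^df_\ell(y).$$

The values of $f_1,\dots,f_d$ can be prescribed freely, and they determine $y$ through

$$\log_\rho y_\ell=\sum_{i=1}^{\ell}m^{i-1}f_i(y).\tag{6}$$

*Claim:* Every superlevel set of each of $f_0,\dots,f_d$ is convex.

*Proof* For $\ell\ge1$, the condition $f_\ell(y)\ge b$ is the linear inequality $y_\ell\le\rho^{\,bm^{\ell-1}}y_{\ell-1}$. Moreover,

$$\sum_{\ell=1}^df_\ell(y)=\sum_{\ell=1}^{d-1}\big(m^{1-\ell}-m^{-\ell}\big)\log_\rho y_\ell+m^{1-d}\log_\rho y_d.$$

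The coefficients are nonnegative, and $\log_\rho$ is convex because $\rho<1$. Hence $f_0$ is concave. $\diamond$

(i) *The sets.* Let $\Gamma:=\{y:f_\ell(y)\ge0\text{ for }\ell=0,\dots,d\}$. This set is convex, and it lies in $(0,1]^d$ by (6). Let

$$E:=\big([d]\times[m]\big)\cup\big(\{0\}\times[dm]\big),$$

so that $|E|=2dm$. For $(\ell,j)\in E$, define the convex sets

$$A_{\ell,j}:=\{y\in\Gamma:f_\ell(y)\ge j\},\qquad\widetilde A_{\ell,j}:=\{y\in\Gamma:f_\ell(y)\ge j-\eta\}.$$

For a fixed $\ell$, a point $y\in\Gamma$ lies in at most $f_\ell(y)$ of the sets $A_{\ell,j}$, and in at most $f_\ell(y)+\eta$ of the sets $\widetilde A_{\ell,j}$. Summing over $\ell=0,\dots,d$ bounds the two totals by $T-\eta<T$ and by $T+d\eta<T+1$. Thus the intersection conditions of a $T$-system hold.

(ii) *The rungs.* Given $(j_1,\dots,j_d)\in[m]^d$, let $j_0:=T-\sum_{\ell=1}^dj_\ell\in[dm]$. The set

$$E':=\{(\ell,j)\in E:j\le j_\ell\}$$

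has exactly $T$ elements. For $\ell=0,\dots,d$, let $i_\ell:=(\ell,j_\ell)$, and let $y^\ell$ be the point with

$$f_\ell(y^\ell)=j_\ell-\eta,\qquad f_{\ell'}(y^\ell)=j_{\ell'}\quad(\ell'\ne\ell).$$

This point exists because the prescribed values sum to $T-\eta$. It lies in $\widetilde A_{i_\ell}$, and in $A_i$ for every $i\in E'\setminus\{i_\ell\}$. We have obtained a rung of width $d+1$.

(iii) *The heights.* The integers $a:=\sum_{\ell=1}^dm^{\ell-1}j_\ell$ are distinct for the $m^d$ rungs. By (6) and $\eta m^{d-1}\le1/2$, every height in a rung has the form $\rho^s$ with $a-1/2\le s\le a$. Order the rungs by increasing $a$. Every height is then at most $\rho^{1/2}\le\theta$ times every height in the preceding rung, so the rungs form a ladder.

(iv) *Passing to polytopes.* Since $1/\eta$ is an integer, (6) shows that each coordinate of a ladder point is an integer power of $\theta$, and hence rational. Replace each $A_{\ell,j}$ and each $\widetilde A_{\ell,j}$ by the convex hull of the ladder points it contains. By convexity this only shrinks the sets. It also preserves the inclusions $A_{\ell,j}\subseteq\widetilde A_{\ell,j}$ and all the rungs.

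The result is a $T$-system with $|E|=2dm$ and a ladder of width $d+1$ with $m^d$ rungs. Proposition 2 completes the proof. $\square$

Theorems 1–3 together answer the question of Section 1.

**Corollary 2** *Fix $d\ge1$, $D$ and $\kappa$, and let $R(k)$ be the supremum of the rank over all CCPs of type $(d,D,k)$. Then*

$$\begin{array}{ll}
R(k)=\infty&\text{if }\kappa<\mu d\text{ and }k\ge\mu d,\\[3pt]
\big\lfloor\tfrac{k}{2\mu d}\big\rfloor^d\le R(k)\le|D|\binom{k+d}{d}+\tau+1\qquad&\text{if }\mu d\le\kappa<\mu(d+1),\\[3pt]
R(k)\le\tau+1&\text{if }\kappa\ge\mu(d+1).
\end{array}$$

*In particular, $R(k)=\Theta(k^d)$ as $k\to\infty$ in the middle case. The same statements hold if the supremum is restricted to rational linear CCPs with equiprobable scenarios.*

## 5 Approximate closure with a single normal

The approximate closure of [19, Section 5] restricts the normals of the cuts. We consider the extreme case of one normal $\alpha$, such as the cost vector, with no rounding of right-hand sides. Let $\widehat b_0:=\min\{\alpha^\top x:x\in S\}$ and

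$$\widehat b_{r+1}:=\beta^\alpha_\kappa\big(\{x\in S^0:\alpha^\top x\ge\widehat b_r\}\big).$$

By the validity of the cuts, $\widehat b_0\le\widehat b_1\le\dots\le b^*:=\min\{\alpha^\top x:x\in X\}$. The lifting in Lemma 4 changes the normal, so it is no longer available. As a result, $h(D)$ takes the place of $\mu(D)$.

**Theorem 4** *Let $d\ge1$.*

*(i) If $\kappa\ge h(D)d$, then for every CCP of type $(d,D,k)$ and every $\alpha$ with $\alpha_y\ne0$, we have $\widehat b_r=b^*$ for $r\ge|D|\binom{k+d}{d}+1$.*

*(ii) If $\kappa<h(D)d$, there are a rational linear CCP of type $(d,D,h(D)d)$ with equiprobable scenarios, and an $\alpha$ with $\alpha_y\ne0$, such that $\widehat b_r=\widehat b_0<b^*$ for all $r$.*

*Proof* (i) Suppose that $\widehat b_L<b^*$. By (2), the numbers $\widehat b_0,\dots,\widehat b_L$ satisfy the hypotheses of Lemma 3 with $D'=D$. Hence $L\le|D|\binom{k+d}{d}$.

(ii) Build the instance of Theorem 2, but let $V$ be an empty configuration of size $h(D)$ in $D$. Steps (i) and (ii) in the proof of Proposition 2 do not use the position of $V$, so they hold with $h(D)$ in place of $\mu$. Choose $\alpha$ so that $\alpha^\top x=-y_d$. Then $b^*=0$ and $\widehat b_0=-1$. The first rung gives a solution of height one for every group in $\mathcal C_1$. Therefore $\widehat b_r=-1$ for all $r$. $\square$

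For $D=\{0,1\}^\tau$ we have $h(D)=2^\tau$ and $\mu(D)=1$. Allowing all normals thus reduces the required group size from $2^\tau d$ to $d$.

## 6 Conclusion

We determined the effect of group size on the worst-case rank of quantile closures, for compact mixed integer convex CCPs with finite support and $d\ge1$ continuous variables. For a fixed integer domain and a large number $k$ of allowed violations, the worst-case rank is infinite below the group size $\mu d$. It has order $k^d$ for group sizes from $\mu d$ to $\mu(d+1)-1$, and it is bounded independently of $k$ from $\mu(d+1)$ on. These results count rounds of the closure and make no claim about the time needed to compute a round.

Two questions remain open. First, we have not determined the best dependence on $D$ in Theorem 1(i). Corollary 1 removes it for binary variables, but we do not know whether it can be removed for general integer variables when $\kappa\ge2^\tau d$. Second, our instances of infinite rank allow $\mu d$ violated scenarios, so the threshold for finite convergence could be lower when $k<\mu d$.
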